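# On Convex Preferences Which Can Be Risk Averse Or Not

Claude

*Autonomous unpublished manuscript*

**Abstract** Can a consumer whose utility is not concavifiable be risk averse, once expected utility is given up? Let $u$ be continuous and semistrictly quasiconcave, with no minimum. A real function on lotteries which is strictly monotone and risk averse exists if and only if $u$ is concavifiable. No continuity or independence is asked of this function. In the concavifiable case, no risk averse theory gives larger certainty equivalents than the least concave utility. If $u$ is concavifiable on no interval of levels, as happens for the ratio $x_2/x_1$, the only strictly monotone risk averse preorder is leximin. For a fixed number $N\ge4$ of equally likely states, and $u$ without maximum, the exact condition is that some scaling of $u$ be concave up to a locally bounded factor. For increasing preferences on the open orthant, a strictly monotone risk averse function on three states already implies that demand determines the preferences.

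**Keywords** Concavifiability, Least Concavity, Risk Aversion, Non-Expected Utility, Leximin, Revealed Preferences

**Mathematics Subject Classification (2020)** 91B16 · 26B25 · 91B42

## 1 Introduction.

A quasiconcave function $u$ is concavifiable when $k\circ u$ is concave for some continuous increasing $k$. The problem of recognizing such functions goes back to de Finetti [10] and Fenchel [13]. Analytic criteria are due, among others, to Kannai [18], Crouzeix [5], and Connell and Rasmusen [4]. Debreu [9] proved that a concavifiable function has a least concave scaling.

Economists care about this problem mainly because of risk. An expected utility maximizer is risk averse exactly when his utility is concave, and the least concave utility is the origin from which risk aversion with many goods is measured [19]. Crouzeix [6] opens with two such applications, to investment and to insurance. He then shows that even the ratio $x_2/x_1$ is nowhere locally concavifiable.

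These arguments rest on Jensen's inequality, hence on expected utility. One may suspect that nonconcavifiability is only a defect of that model, and that another theory of choice would let any convex preference be risk averse. We show that it is not so.

We ask two things of a preorder on lotteries: better outcomes are preferred, and bringing two equally likely outcomes closer together does no harm. Let $u$ be continuous and semistrictly quasiconcave, with no minimum.

1. Either $u$ is concavifiable, or every strictly monotone preorder of this kind contains a lexicographically ordered square, and so has no numerical representation (Theorem 4.1).
2. In the first case, under a weak continuity condition, the risk averse theories for many goods are exactly the risk averse theories for one good applied to the least concave utility (Theorem 5.1).
3. Leximin is the only strictly monotone risk averse preorder if and only if $u$ is concavifiable on no interval of levels (Theorem 6.1). This case is generic, in the uniform norm, among monotone quasiconcave utilities on a cube of dimension at least two.
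4. If $u$ has no maximum either, we characterize the preferences which have a strictly monotone risk averse index on $N$ equally likely states, $N\ge4$. The answer does not depend on $N$, and on general convex sets four cannot be replaced by three (Section 7).
5. For increasing preferences on the orthant, three states force the Lipschitz property under which Mas-Colell [21] recovers preferences from demand. Two states do not (Section 9).

Some words on earlier work. For smooth functionals on lotteries, Machina [20] identifies risk aversion with the concavity of local utilities. Cerreia-Vioglio, Maccheroni and Marinacci [2] replace smoothness by continuity, using the largest subrelation which satisfies independence. Theirs is the closest method to ours, and for weakly continuous preferences on a compact set it offers another route to concavifiability. Rank dependent and related models with one good are treated in [3, 25]. Grant, Kajii and Polak [15] study risk with many goods without independence. We work instead with the smallest risk averse preorder, which needs no topology. With a fixed number of states, mixtures are not available and a different argument is required.

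The results also apply to a population with identical tastes, risk aversion becoming aversion to inequality. Hammond [16] obtains leximin from an axiom of absolute priority to the worse off. Fleurbaey and Maniquet [14] deduce such a priority from transfer axioms, together with axioms linking different preference profiles. Theorem 6.1 uses one fixed preference, and it tells exactly for which preferences the conclusion holds.

## 2 Notation.

Throughout, $X$ is a convex subset of a real vector space and $u:X\to\mathbb R$ satisfies the following hypothesis.

**(H)** The function $u$ is continuous on each segment, is quasiconcave and has no minimum. It is **semistrictly** quasiconcave: $u((1-\lambda)x+\lambda y)>u(x)$ if $u(y)>u(x)$ and $0<\lambda<1$.

Every concavifiable function is semistrictly quasiconcave. A worst indifference class, if there is one, can be deleted without harming convexity.

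The points of the interval $I=u(X)$ are the **levels**. Let $u(x)<u(y)$, and let $\tilde y$ be the first point of $[x,y]$ at level $u(y)$. By (H), $u$ increases strictly on $[x,\tilde y]$, and $u\ge u(y)$ on $[\tilde y,y]$. A segment on which $u$ increases strictly is said to be **rising**. Any two distinct levels are joined by a rising segment.

A **scaling** is a continuous strictly increasing function. Let $J$ be a nonempty interval, open in $I$. A scaling $k$ **concavifies $u$ on $J$** if $k\circ u$ is concave on each segment contained in $u^{-1}(J)$. When this is possible with $J=I$, $u$ is **concavifiable**.

Fix $\mathbb K=\mathbb R$ or $\mathbb K=\mathbb Q$. A **lottery** $P$ is a finitely supported probability on $X$ with masses in $\mathbb K$. The law of $u$ under $P$ is $P^u$, and $\delta_x$ is the unit mass at $x$. For $\mathbb K=\mathbb Q$, lotteries may be read as allocations to a finite population, up to permutation and replication.

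A **transfer** replaces a pair $(x,y)$ by
$$x'=x+\lambda(y-x),\qquad y'=y-\lambda(y-x),\qquad 0<\lambda\le 1/2. \tag{1}$$
A reflexive and transitive relation $\succsim$ on lotteries is a **risk averse preorder** if it satisfies the next two conditions.

**(M)** $P\succsim Q$ whenever $P(u\ge t)\ge Q(u\ge t)$ for all $t$.

**(R)** $P\succsim Q$ whenever $P$ comes from $Q$ by replacing a part $\alpha\delta_x+\alpha\delta_y$ with $\alpha\delta_{x'}+\alpha\delta_{y'}$, for some transfer (1).

It is **strictly monotone** if $P\succ Q$ in (M) as soon as $P^u\ne Q^u$. A **risk averse index** is a real function on lotteries whose preorder is risk averse and strictly monotone.

Condition (R) follows from aversion to all mean preserving spreads [23]. Our necessary conditions therefore hold for that notion too.

## 3 The Standard Gamble.

Consider the finitely supported nonnegative measures on $I$ with masses in $\mathbb K$. Write $\mu\trianglerighteq\nu$ if $\mu$ is obtained from $\nu$ by finitely many moves of two kinds:

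- some mass is carried to a higher level;
- a part $\alpha\delta_{u(x)}+\alpha\delta_{u(y)}$ is replaced with $2\alpha\delta_{u((x+y)/2)}$.

By (M), lotteries with the same law of $u$ are indifferent. Each move can thus be performed on suitable lotteries, and for every risk averse preorder
$$P^u\trianglerighteq Q^u\ \Longrightarrow\ P\succsim Q. \tag{2}$$
A move ignores the mass which it does not displace. Hence relations $\mu\trianglerighteq\nu$ can be added, and multiplied by positive elements of $\mathbb K$, although $\succsim$ need have no such property.

For levels $a<b$ and $t\ge a$, set
$$\kappa_{ab}(t)=\sup\,\{p\in\mathbb K\cap[0,1]:\ \delta_t\trianglerighteq(1-p)\delta_a+p\delta_b\}.$$
Moves of the first kind show that $\kappa_{ab}$ is nondecreasing, that it equals $1$ for $t\ge b$, and that
$$\delta_t\trianglerighteq(1-p)\delta_a+p\delta_b\quad\text{if } p\in\mathbb K,\ 0\le p<\kappa_{ab}(t). \tag{3}$$

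The next lemma identifies $\kappa_{ab}$ with a lower envelope of the kind used in [9, 10]. The argument is the usual one for the value of a gambling problem [12].

**Lemma 3.1** *a) $\kappa_{ab}$ is the smallest nondecreasing function $k$ on $I\cap[a,\infty)$ such that $k(a)=0$, $k(b)=1$ and $k\circ u$ is concave on $\{u\ge a\}$.*

*b) $\kappa_{ab}$ is positive and continuous at each level $t>a$. It increases strictly on $[a,c_{ab}]$, where $c_{ab}=\inf\{t:\kappa_{ab}(t)=1\}$.*

*Proof* a) Let $k$ have the stated properties. A move never lowers the lowest level of a measure, and never decreases the integral of $k$. Hence $\kappa_{ab}\le k$. By (H), the function equal to $0$ at $a$ and to $1$ above $a$ is such a $k$. Therefore $\kappa_{ab}(a)=0$.

If $p$ and $p'$ are admissible in the definitions of $\kappa_{ab}(u(x))$ and $\kappa_{ab}(u(y))$, then
$$2\delta_{u((x+y)/2)}\ \trianglerighteq\ \delta_{u(x)}+\delta_{u(y)}\ \trianglerighteq\ (2-p-p')\delta_a+(p+p')\delta_b .$$
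So $\kappa_{ab}\circ u$ is midpoint concave. Being bounded, it is concave.

b) On a rising segment from level $a$ to level $b$, $u$ is a homeomorphism onto $[a,b]$, and $\kappa_{ab}\circ u$ is concave and nondecreasing from $0$ to $1$. Such a function is positive and continuous off the initial point. It increases strictly until it reaches its maximum. $\square$

## 4 Concavifiable or Lexicographic?

**Theorem 4.1** *Under (H), exactly one of the following holds.*

*i) $u$ is concavifiable.*

*ii) There are levels $a<t<b$ such that every strictly monotone risk averse preorder ranks the even chance lotteries with levels $(r,s)$, $r\le a$, $t\le s\le b$, lexicographically: first by $r$, then by $s$.*

*Consequently, a risk averse index exists if and only if $u$ is concavifiable.*

*Proof* a) Assume that $\kappa_{ab}(t)<1$ whenever $a<t<b$. By Lemma 3.1, $\kappa_{ab}$ concavifies $u$ on $(a,b)$, and on $(a,b]$ if $b=\max I$. Cover $I$ by a locally finite chain of such intervals, in which only consecutive ones meet.

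Let $k_1$ and $k_2$ be the scalings on two consecutive intervals, $k_1$ on the lower one. Take $s<s'$ in the overlap. After an increasing affine change of either function,
$$k_1(s)<k_2(s)<k_2(s')<k_1(s').$$
Use $k_1$ below $s$, $\min(k_1,k_2)$ on $[s,s']$, and $k_2$ above $s'$. Starting from one interval and going up and down the chain, we obtain a scaling $k$ on $I$. Near each level, $k$ is a concavifying function or the minimum of two. Hence $k\circ u$ is locally concave on each segment, and i) holds.

b) Assume now that $\kappa_{ab}(t)=1$ for some $a<t<b$. Let $r<r'\le a$, and choose $\varepsilon\in\mathbb K$ with $0<\varepsilon<\kappa_{rb}(r')$. By (3),
$$\delta_{r'}\trianglerighteq(1-\varepsilon)\delta_r+\varepsilon\delta_b,\qquad 
\delta_t\trianglerighteq\varepsilon\delta_a+(1-\varepsilon)\delta_b\trianglerighteq\varepsilon\delta_r+(1-\varepsilon)\delta_b .$$
Adding gives $\delta_{r'}+\delta_t\trianglerighteq\delta_r+\delta_b$. By (2) and (M), $(r',s')\succsim(r,s)$ for all $s,s'\in[t,b]$. Under strict monotonicity the preference is strict, since a level can be inserted between $r$ and $r'$. For equal $r$, strict monotonicity ranks by $s$. This is ii).

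c) In case i), the expectation of a concave scaling of $u$ is a risk averse index. In case ii), an index $V$ would give uncountably many disjoint nonempty intervals $(V(r,t),V(r,b))$, as in Debreu's example [8]. This is impossible. $\square$

## 5 The Least Concave Utility Serves Every Theory.

A concave scaling $\bar u$ of $u$ is **least concave** if every other one is a concave function of $\bar u$. Given $\bar u$, write $P\ge_2Q$ if $E_P\,\varphi(\bar u)\ge E_Q\,\varphi(\bar u)$ for all concave nondecreasing $\varphi:\mathbb R\to\mathbb R$. This is second order stochastic dominance for one good.

Denote by $Q_\varepsilon$ any lottery under which $\bar u$ has the law that $\bar u-\varepsilon$ has under $Q$. Such lotteries exist for small $\varepsilon>0$, since $u$ has no minimum.

**Theorem 5.1** *Assume (H) and let $u$ be concavifiable.*

*a) There is a scaling $\bar k$ such that*
$$\kappa_{ab}(t)=\frac{\bar k(t)-\bar k(a)}{\bar k(b)-\bar k(a)}\qquad(a\le t\le b,\ a<b), \tag{4}$$
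*and $\bar u=\bar k\circ u$ is least concave.*

*b) For every risk averse preorder, $\bar u(x)>E_Q\bar u$ implies $\delta_x\succsim Q$, and $P\ge_2Q$ implies $P\succsim Q_\varepsilon$.*

*c) Let $\succsim$ be a preorder such that $P\succsim Q$ whenever $P\succsim Q_\varepsilon$ for all small $\varepsilon>0$. It is risk averse if and only if $P\ge_2Q$ implies $P\succsim Q$.*

*Proof* a) Let $k$ concavify $u$. By Lemma 3.1,
$$\kappa_{ab}\le\frac{k-k(a)}{k(b)-k(a)}. \tag{5}$$
Hence $\kappa_{ab}$ is continuous at $a$ and $c_{ab}=b$. So $\kappa_{ab}$ is a scaling on $[a,b]$.

Let $a\le a'<b'\le b$. Define $h=\kappa_{ab}$ outside $[a',b']$, and
$$h=\kappa_{ab}(a')+[\kappa_{ab}(b')-\kappa_{ab}(a')]\,\kappa_{a'b'}\quad\text{on }[a',b'].$$
The minimality of $\kappa_{a'b'}$ gives $h\le\kappa_{ab}$.

On a segment of $\{u\ge a\}$, the function $h\circ u$ is continuous. At each interior point it is touched from above, locally, by a concave function: by itself if the level lies in $(a',b')$, and by $\kappa_{ab}\circ u$ otherwise. Such a function is concave. Indeed, its difference with some chord would otherwise have a negative minimum. At the first point where this minimum is attained, the touching function would force the difference to be locally constant, a contradiction.

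The minimality of $\kappa_{ab}$ now gives $h=\kappa_{ab}$. Thus the functions $\kappa_{ab}$ agree, up to affine changes, on nested intervals. This yields a scaling $\bar k$ satisfying (4). The function $\bar k\circ u$ is concave, since the levels of any segment lie in some $[a,b]$. Finally, (4) and (5) say that $k\circ\bar k^{-1}$ lies above its chords.

b) We may assume $u=\bar u$. Let $\mu,\nu$ be finitely supported probabilities on $I$ with masses in $\mathbb K$. We claim that $\mu\trianglerighteq\nu$ if $\nu=\sum_t\mu(t)\nu_t$, where each $\nu_t$ is a probability with mean less than $t$.

Each $\nu_t$ is a finite mixture of laws with the same mean and at most two atoms. Hence
$$\nu=\sum_i\pi_i,\qquad\mu=\sum_i|\pi_i|\,\delta_{t_i},$$
where $\pi_i$ has mass $|\pi_i|>0$, at most two atoms, and barycentre less than $t_i$. These identities are linear equations over $\mathbb K$ in the masses of the atoms. The solutions in $\mathbb K$ are dense among the real ones, so we may take the masses in $\mathbb K$ and keep the strict inequalities.

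If no atom of $\pi_i$ exceeds $t_i$, then $|\pi_i|\delta_{t_i}\trianglerighteq\pi_i$ by upward moves. Otherwise the same relation follows from (3) and (4). Adding proves the claim.

With $\mu=\delta_{u(x)}$, the claim and (2) give the first assertion. If $P\ge_2Q$, Strassen's theorem [24] provides a decomposition $Q^u=\sum_tP^u(t)\nu_t$ in which $\nu_t$ has mean at most $t$. A shift by $-\varepsilon$ gives the second assertion.

c) Necessity follows from b). Conversely, the comparisons in (M) and (R) are instances of $\ge_2$, because $\varphi\circ\bar u$ is concave and is a nondecreasing function of $u$. $\square$

In [6], the least concave utility gives the best certainty equivalent and the smallest insurance premium among concave expected utilities. By b), it does so among all risk averse preorders.

## 6 When the Worst Outcome Decides.

The **leximin** preorder declares $P$ and $Q$ indifferent if $P^u=Q^u$. Otherwise it looks at the lowest level where the two laws differ, and prefers the lottery with the smaller mass there. It is complete and strictly monotone. It satisfies (R), because a transfer with $u(x)<u(y)$ gives two levels above $u(x)$, and a transfer with $u(x)=u(y)$ lowers no level.

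### 6.1 A Characterization

**Theorem 6.1** *Under (H), leximin is the only strictly monotone risk averse preorder if and only if $u$ is concavifiable on no interval of levels.*

*Proof* a) Assume that $u$ is concavifiable on no interval. By Lemma 3.1, $c_{ab}=a$, so $\kappa_{ab}(t)=1$ for all $t>a$.

Let leximin strictly prefer $P$ to $Q$, and let $a$ be the lowest level where the laws differ. Remove the common part of $P^u$ and $Q^u$. There remain two measures $\mu$ and $\nu$, of the same mass $m$. For suitable levels $a<t\le b$, $\mu$ is carried by $[t,b]$ and $\nu$ by $[a,b]$. Moreover $\nu(a)>0$. By (3),
$$\mu\ \trianglerighteq\ m\delta_t\ \trianglerighteq\ \nu(a)\delta_a+(m-\nu(a))\delta_b\ \trianglerighteq\ \nu .$$
Adding back the common part gives $P\succsim Q$ for every risk averse preorder.

The same holds after a small mass of $Q$ is raised from level $a$. So $P\succ Q$ under strict monotonicity. As leximin is complete, the two preorders coincide.

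b) Let $k$ concavify $u$ on $J$, and take $a<b$ in the interior of $J$. The function $g=k(\min(u,b))$ is locally concave on the segments of $\{u>a\}$, hence concave on that set. Compare lotteries by three successive criteria:

1. leximin on the levels not exceeding $a$;
2. the integral of $g$ over $\{u>a\}$;
3. leximin.

This preorder is strictly monotone. A transfer with $u(x)<u(y)$ improves the first criterion if $u(x)\le a$. Otherwise it leaves the first unchanged and worsens neither of the others. So the preorder is risk averse.

For $a<s<t<b$ and small $\varepsilon$, it prefers $\varepsilon\delta_s+(1-\varepsilon)\delta_b$ to $\delta_t$. Hence it is not leximin. $\square$

### 6.2 The Generic Case

Let $n\ge2$, $G=[0,1]^n$ and $e=(1,\dots,1)$. Let $\mathcal U$ be the space of continuous nondecreasing quasiconcave functions on $G$. It is complete for the uniform norm.

**Proposition 6.2** *For all $u$ in a dense $G_\delta$ subset of $\mathcal U$, the restriction of $u$ to $X=(0,1)^n$ satisfies (H), and leximin is its only strictly monotone risk averse preorder.*

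*Proof* a) We first prove a form of Kannai's approximation theorem [17]. Let $\mathcal D$ be the set of scalings of continuous, strictly concave, strictly increasing functions on $G$. We show that $\mathcal D$ is dense.

Fix $u\in\mathcal U$, $\varepsilon>0$ and $x\in G$. Separating $x-\mathbb R^n_+$ from $\{u\ge u(x)+\varepsilon\}$, we find $p\ge0$ and a smooth $\phi$ with $\phi'>0$ such that $\phi(\langle p,\cdot\rangle)\ge u$ on $G$ and $\phi(\langle p,x\rangle)<u(x)+2\varepsilon$. By compactness, a minimum $w$ of finitely many such functions is within $2\varepsilon$ of $u$.

For large $A$, $-\exp(-Aw)$ is concave. Put $g=-\exp(-Aw)-\eta\sum_j\exp(-x_j)$. Then $-A^{-1}\ln(-g)$ belongs to $\mathcal D$ and tends to $w$ as $\eta\downarrow0$.

b) By a), the condition $u(x)<u(y)$ is open and dense for each pair of rational points with $x_j<y_j$ for all $j$. A function satisfying all these conditions increases strictly along $e$, so it has no minimum on $X$. It is also semistrictly quasiconcave on $X$: if $u(y)>u(x)$, apply quasiconcavity to $x$ and $y-\eta e$ with $\eta$ small.

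If such a $u$ is concavifiable on an interval, then some $k\circ u$ is concave on a ball. On a smaller ball it is Lipschitz, and its slope along $e$ is bounded away from zero. Hence, for some rational open ball $B$ and some integer $M$ with $B+[0,1/M]e\subseteq G$,
$$x,y\in B,\quad 0<h\le M^{-2},\quad u(y)<u(x)\ \Longrightarrow\ u(y+he)\le u(x+Mhe). \tag{6}$$
For fixed $B$ and $M$, (6) defines a closed subset of $\mathcal U$. By Baire's theorem and Theorem 6.1, it remains to show that this set has empty interior.

c) Let $u\in\mathcal D$ be a scaling of the strictly concave function $g$. As $n\ge2$, two distinct points $x,y\in B$ have the same level $t$. Let $p\ge0$ be a supergradient of $g$ at $x$, and put $\ell(z)=\langle p,z-x\rangle$. Then $\ell(y)>0$.

Take $\psi$ continuous and nondecreasing, equal to $t$ on $(-\infty,\eta]$ and to $\max u$ on $[2\eta,\infty)$. The function $v=\min(u,\psi\circ\ell)$ lies in $\mathcal U$. It tends to $u$ as $\eta\downarrow0$, because $g\le g(x)+\ell$. For $2\eta<\ell(y)$ and small $h$,
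$$v(y-he/2)<t=v(x)=v(x+Mhe)<v(y+he/2).$$
So $v$ violates (6). $\square$

## 7 A Fixed Number of States.

So far, probabilities could be divided at will. We now allow only $N$ equally likely states.

A risk averse preorder **on $N$ states** is a preorder on $X^N$ for which permutations of the coordinates are indifferent. Moreover, no harm is done by a transfer between two coordinates, or by replacing a coordinate with one of equal or higher level. Strict monotonicity and indices are defined as before. The levels of a point of $X^N$, in increasing order, are $u_{(1)}\le\dots\le u_{(N)}$.

Consider a transfer with $u(x)\le u(y)$. Always $u(x')\ge u(x)$. Call the transfer **costly** if $u(y')<u(y)$. In that case $y'$ precedes $\tilde y$, and
$$u(x)<u(x')\le u(y')<u(y).$$
Replacing $y$ with $\tilde y$, and $x'$ with $x+\tilde y-y'$, gives a transfer with the same loss and no larger gain. So only costly transfers on rising segments need to be checked.

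We say that $g=k\circ u$ is **concave up to a factor** if, for each compact interval $J\subset I$, there is a constant $C$ such that
$$g(y)-g(y')\le C\,[g(x')-g(x)] \tag{7}$$
for all transfers with $u(x)\le u(y)$, both levels in $J$. A concave function satisfies (7) with $C=1$. The condition is akin to the tilted convexity studied in [22].

The **parameter** of a rising segment is its affine coordinate, seen as a function of the level.

**Theorem 7.1** *Assume (H) and that $u$ has no maximum. The following are equivalent.*

*i) There is a risk averse index on $N$ states for some $N\ge4$.*

*ii) Some scaling of $u$ is concave up to a factor.*

*iii) For each $N$ there are scalings $w_1,\dots,w_N$ such that $\sum_iw_i(u_{(i)})$ is a risk averse index on $N$ states.*

*When they hold, one may take for $k$ in (7) the parameter of any rising segment whose range of levels contains $J$ in its interior.*

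*Proof* Clearly iii) implies i).

a) Assume i). Freezing the extra coordinates, we may take $N=4$. Fix $J$ and a rising segment $\sigma$ as in the last assertion. Label the levels by the parameter of $\sigma$, so that they fill $[A,B]$ and $J\subset(A,B)$. A transfer along $\sigma$ changes levels $(s,t)$ into $(s+h,t-h)$.

Assume that (7) fails for every $C$. Then for each integer $m$ there is a transfer on a rising segment, with levels in $J$, of the form
$$(s_m,t_m)\to(s_m+\gamma_m,\ t_m-\beta_m),\qquad \beta_m>m\gamma_m>0. \tag{8}$$
Cut it into short successive transfers. One of them still satisfies the inequality, so we may assume $\beta_m\le1/m$. Along a subsequence, $s_m\to s$ and $t_m\to t$.

Let $A<r<r'<\min J$ and $\max J<b<b'<B$. We claim that, in terms of levels,
$$(r',s,t,b)\succsim(r,s,t,b'). \tag{9}$$
Start from $(r,s,t,b')$. Bring the two middle levels to $(s_m,t_m)$, either by raising them or by a transfer to the first state along $\sigma$. Then repeat the following cycle $\lceil(b'-b)/\beta_m\rceil$ times.

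1. Perform (8) between the second and the third states.
2. Transfer $\beta_m$ along $\sigma$ from the fourth state to the third.
3. Transfer $\gamma_m$ along $\sigma$ from the second state to the first.

Before each operation, the outcomes are replaced with indifferent ones lying on the required segment. Each cycle restores the middle levels. At the end, bring them back to $(s,t)$ in the same way as before.

The fourth level ends in $(b-\beta_m,b]$. The first has gained at most
$$(b'-b+1)/m+|s_m-s|+|t_m-t|.$$
For large $m$, the first level thus stays below $r'$, and the fourth stays away from $J$. The amounts moved along $\sigma$ tend to zero, so all these operations are transfers in the sense of (1). None of them does harm, and monotonicity gives (9).

By (9) and strict monotonicity, the pairs $(r,b)$ are ranked lexicographically. This contradicts the existence of an index. The last assertion of the theorem is proved.

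b) Let $\phi$ express the parameter of one rising segment in terms of that of another. By a), on compact intervals interior to its domain,
$$\phi(y)-\phi(y-h)\le C[\phi(x+h)-\phi(x)]\quad\text{whenever }x+h\le y-h .$$
Sum this over adjacent intervals $[x,x+h]$ filling a fixed interval to the left of $y-h$. The number of terms is of order $1/h$ and the right side telescopes. So $\phi$ is locally Lipschitz. The same holds for $\phi^{-1}$.

Cut $I$ into a locally finite chain of compact intervals. On each, use the parameter of a rising segment whose range contains it in its interior. Add constants to obtain a scaling $k$ on $I$. On each compact $J$, $k$ is a bi-Lipschitz function of a parameter satisfying (7). Since only costly transfers matter, $k$ satisfies (7) with another constant. This is ii).

c) Assume ii). After a further smooth scaling, we may assume that $I=\mathbb R$ and that $u$ itself satisfies (7). Take a $C^1$ function $c\ge1$ such that $c(t)/2$ is a valid constant for $J=[-|t|,|t|]$. Put
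$$\omega(t)=\exp\Big(-2N\int_0^t|c'|/c\Big),\qquad w_i'=\omega\,c^{2(N-i)} .$$
The functions $\omega c^m$, $0\le m\le2N$, are nonincreasing. Hence, for $i<j$ and $s\le t$,
$$c(s)c(t)\,w_j'(t)\le\omega(s)\,c(s)^{2(N-j)+2}\le w_i'(s). \tag{10}$$

The function $V=\sum_iw_i(u_{(i)})$ is symmetric, continuous and strictly increasing in the levels. Perform a transfer on a rising segment continuously. At any moment before its end, the two levels satisfy $s<t$. A short continuation raises $s$ by $\gamma$ and lowers $t$ by some $\beta\le c(s)c(t)\gamma/2$. During it the two states hold ranks $i<j$, so $V$ changes by
$$(w_i'(s)+o(1))\gamma-(w_j'(t)+o(1))\beta .$$
This is positive by (10). Thus $V$ is continuous along the transfer and increases to the right of each moment. It is therefore nondecreasing, and iii) holds. $\square$

**Example 7.2** *Four cannot be replaced by three in Theorem 7.1.* The example is infinite dimensional.

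For $j\ge1$ put $\varepsilon_j=j^{-4}$. On $(-1,1)$, let $\rho_j=j$ on $(-\varepsilon_j,0)\cup(\varepsilon_j,1)$ and $\rho_j=1$ elsewhere. Put $\ell_j(t)=-\int_t^1\rho_j$. Let $X$ be the set of nonzero finitely supported sequences with $\ell_j(-1)<x_j\le0$, and let
$$u(x)=\min_j\ell_j^{-1}(x_j).$$
Then (H) holds and $I=(-1,1)$. The function $u$ is affine on the first axis. On the $j$-th axis, some transfers near level $0$ lose $j$ times what they gain. By the last assertion of Theorem 7.1, there is no index on four states.

For $s<t$, away from the break points, let $d=\max(|s|,|t|)$ and let $A_j$ be the mean of $\rho_j$ on $[s,t]$. Both $\rho_j(s)/A_j$ and $A_j/\rho_j(t)$ are at most $3d^{-1/4}$, as three cases show.

- If $d\le2\varepsilon_j$, both are at most $j=\varepsilon_j^{-1/4}$.
- If $t>2\varepsilon_j$, they are at most $2$ and $1$.
- Otherwise $s=-d<-2\varepsilon_j$, and they are at most $1$ and $1+j\varepsilon_j/d$.

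During a transfer on a rising segment, the levels $s<t$ are piecewise affine in $\lambda$. Normalize the velocities of the current points $x,y$ to $\pm(y-x)$. If the minimum defining $u$ is attained by $i$ at $x$ and by $j$ at $y$, then, apart from finitely many moments,
$$\rho_i(s)\,\dot s=y_i-x_i\ge A_i(t-s),\qquad\rho_j(t)\,|\dot t|=y_j-x_j\le A_j(t-s).$$
So $|\dot t|\le9d^{-1/2}\dot s$. Take $w_1'(t)=9|t|^{-1/2}$, $w_2'=1$ and $w_3'(t)=|t|^{1/2}/9$. Then $w_i'(s)\ge9d^{-1/2}w_j'(t)$ for $i<j$. Hence $\sum_iw_i(u_{(i)})$ is a risk averse index on three states.

## 8 The Ratio $x_2/x_1$ Once More.

The ratio shows how leximin appears as the number of states grows.

**Proposition 8.1** *Let $u(x)=x_2/x_1$.*

*a) On each nonempty open convex subset of $\{x_1>0\}$, leximin is the only strictly monotone risk averse preorder on lotteries.*

*b) On the strip $X=(1,q)\times\mathbb R$, $q>1$, the weighted mean*
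$$M_N=\sum_{i=1}^Nq^{-2i}u_{(i)}\Big/\sum_{i=1}^Nq^{-2i}$$
*is a risk averse index on $N$ states. It is the least risk averse one: in every risk averse preorder on $N$ states, a sure level above $M_N(z)$ is at least as good as $z\in X^N$.*

*Proof* a) The ratio is nowhere locally concavifiable [6], so Theorem 6.1 applies. We recall a short argument, in the line of Aumann [1]. Let $k\circ u$ be concave on a disc. Then $k$ is concave, so it has a positive derivative at some level $t$. On the open segment $\{u=t\}$, the gradient of $k\circ u$ is $k'(t)(-t,1)/x_1$, which is not constant. But a concave function which is constant on an open segment has the same supergradients all along it.

b) For a transfer between levels $s<t$,
$$u(x')-s=\frac{\lambda y_1}{x_1'}(t-s),\qquad t-u(y')=\frac{\lambda x_1}{y_1'}(t-s).$$
The ratio of loss to gain is $C=x_1x_1'/(y_1y_1')$, and its supremum is $q^2$. As in part c) of the proof of Theorem 7.1, now without error terms, $M_N$ is an index.

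Let $\tau>M_N(z)$. Fix $x_1,y_1,\lambda$ with $C$ so close to $q^2$ that the mean of the ordered levels of $z$, with weights $C^{-i}$, is less than $\tau$. Apply this transfer repeatedly to the two adjacent ranks with the largest gap. The order and the weighted mean are preserved. At each step, the weighted variance decreases by at least a fixed multiple of the squared gap. So the gaps tend to zero, and after finitely many steps all levels are below $\tau$. $\square$

## 9 On Three States and Revealed Preferences.

### 9.1 Lipschitzian Preferences

In this section $X$ is $\mathbb R^n_{++}$ or $\mathbb R^n_+\setminus\{0\}$. The function $u$ is continuous, nondecreasing and quasiconcave, and it increases strictly from $0$ to $\infty$ along each ray of $X$. Then (H) holds and $u$ has no maximum. For the second choice of $X$, the indifference surfaces are compact.

Define $r(x,t)$ by $u(r(x,t)x)=t$. The function $r$ is continuous. The function $1/r(\cdot,t)$ is positive, positively homogeneous and quasiconcave, hence concave [6, Section 7].

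Call $u$ **Lipschitzian** if, for all compact $K\subset X$ and all compact intervals $J\subset(0,\infty)$, there is a constant $L$ such that
$$r(x,t')-r(x,t)\le L\,[r(y,t')-r(y,t)]\qquad(x,y\in K,\ t<t'\text{ in }J). \tag{11}$$
Thus the gap between two indifference surfaces has comparable widths at different places. This is a radial form of the condition of Mas-Colell [21].

**Theorem 9.1** *Under the assumptions of this section:*

*a) If there is a risk averse index on three states, then $u$ is Lipschitzian.*

*b) If $X=\mathbb R^n_+\setminus\{0\}$ and $u$ is Lipschitzian, there is a risk averse index on $N$ states for every $N$.*

*Proof* a) If (11) fails, there are $x_m,y_m\in K$ and $t_m<t_m'$ in $J$ such that
$$\beta_m:=r(x_m,t_m')-r(x_m,t_m)>m\gamma_m,\qquad\gamma_m:=r(y_m,t_m')-r(y_m,t_m).$$
Subdividing $[t_m,t'_m]$ and passing to a subsequence, we may assume that $t_m,t_m'\to t$. Then $\beta_m\to0$.

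Let $0<a<a'<t<b<b'$, and start from the levels $(a,t,b')$. Keep the first outcome on the ray of $y_m$ and the third on the ray of $x_m$. Bring the middle level to $t_m$, by raising it or by a transfer to the first state. Then repeat two operations.

1. Place the middle outcome on the ray of $x_m$, and let it receive $\beta_mx_m$ from the third. Its level becomes $t_m'$.
2. Place it on the ray of $y_m$, and let it give $\gamma_my_m$ to the first. Its level returns to $t_m$.

Stop as soon as the third level is at most $b$, which takes $O(1/\beta_m)$ cycles. Then bring the middle level back to $t$.

The first state has received in total an amount tending to zero. Since $r(\cdot,a')-r(\cdot,a)$ has a positive minimum on $K$, its level stays below $a'$ for large $m$. The outer levels stay away from $t$, so for large $m$ all the exchanges are transfers. Hence $(a',t,b)\succsim(a,t,b')$. Once more the ranking is lexicographic, and no index exists.

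b) Scale $u$ so that $u(te)=t$, and fix a compact interval $J$. Apply (11) on the compact set $u^{-1}(J)\cup\{e\}$. There is $M\ge1$ such that
$$M^{-1}\le\frac{1/r(z,\tau)-1}{u(z)-\tau}\le M\qquad(u(z),\tau\in J,\ u(z)\ne\tau).$$
Consider a costly transfer with levels $s<s'\le t'<t$ in $J$. The concavity of $1/r(\cdot,s')$ at $x'$, and that of $1/r(\cdot,t')$ at $y'$, give
$$\lambda(t-s')\le M^2(1-\lambda)(s'-s),\qquad(1-\lambda)(t-t')\le M^2\lambda(t'-s).$$
Therefore $t-t'\le M^2\lambda(t-s)\le M^4(s'-s)$. This is (7), and Theorem 7.1 applies. $\square$

**Example 9.2** *Two states are not enough in a).* Let $\rho(\tau)=1+|\tau-1|^{-1/3}$, $\ell(t)=\int_0^t\rho$, and
$$u(x)=\min(x_1,\ell^{-1}(x_2))\quad\text{on }\mathbb R^2_{++}.$$
Here $r(x,t)=\max(t/x_1,\ell(t)/x_2)$, so (11) fails near $t=1$.

Consider a costly transfer with levels $s<s'\le t'<t$. Looking at the coordinates which attain the minimum at $x'$ and at $y'$, and using $\rho\ge1$, we get
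$$\ell(s')-\ell(s)\ge\lambda(t-s),\qquad t-t'\le\lambda(\ell(t)-\ell(s)).$$
The mean of $\rho$ on an interval is at most three times its infimum there. Hence $t-t'\le3\int_s^{s'}\rho^2$. Since $\rho^2$ is locally integrable, $3\int_0^{u_{(1)}}\rho^2+u_{(2)}$ is a risk averse index on two states.

### 9.2 The Revealed Preference Problem

Distinct convex preferences may generate the same demand [7, 21]; see also [11]. This is the obstacle met in the last part of [6]. Risk aversion on three states removes it.

The **demand** of $u$ at prices $p\in\mathbb R^n_+\setminus\{0\}$ and budget $w>0$ is the set, possibly empty, of maximizers of $u$ on $\{x\in X:\langle p,x\rangle\le w\}$.

**Corollary 9.3** *Let $u$ and $v$ satisfy the assumptions of Section 9.1 on $\mathbb R^n_{++}$ and have the same demand. If $u$ has a risk averse index on three states, then $u$ and $v$ define the same preorder.*

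*Proof* After Theorem 9.1 this is, in substance, the theorem of Mas-Colell [21]. We include a proof. Scale both functions so that $u(te)=v(te)=t$. By (11), $u((1+h)y)-u(y)\le Lh$ for small $h>0$, locally uniformly in $y$. Since $u$ is nondecreasing, it is locally Lipschitz.

Let $v(x)=t$, and let $D$ be the concave function $1/r(\cdot,t)$ built from $v$. Map each $z\in[x,te]$ to $z/D(z)$. This gives a Lipschitz curve $\gamma$ from $x$ to $te$ inside $\{v=t\}$.

At an interior parameter $\theta$ where $\gamma$ is differentiable, take a supergradient $p$ of $D$ at $\gamma(\theta)$. Then $\langle p,\gamma'(\theta)\rangle=0$. Moreover $\gamma(\theta)$ is demanded at prices $p$ by $v$, hence by $u$. For $h$ of either sign,
$$u(\gamma(\theta+h))\le u(\gamma(\theta)+h\gamma'(\theta))+o(h)\le u(\gamma(\theta))+o(h).$$
The Lipschitz function $u\circ\gamma$ thus has derivative zero almost everywhere. Hence $u(x)=t$. $\square$

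## 10 Conclusion

Under (H), concavifiability is necessary and sufficient for a convex preference to have a strictly monotone risk averse index on lotteries, whatever the theory of choice. The least concave utility then bounds the certainty equivalents of all risk averse theories. At the opposite end, a preference which is concavifiable on no interval of levels leaves only leximin among strictly monotone risk averse preorders.

When $u$ has no maximum and the number of states is fixed and at least four, concavity is replaced by concavity up to a factor. For the consumer of Section 9 with compact indifference surfaces, this is the Lipschitz condition of revealed preference theory, and three states already detect it. We have not characterized the preferences which have an index on two states, or on three states over a general convex set.

## References

1. Aumann, R.J.: Values of markets with a continuum of traders. Econometrica 43, 611–646 (1975)
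2. Cerreia-Vioglio, S., Maccheroni, F., Marinacci, M.: Stochastic dominance analysis without the independence axiom. Management Sci. 63, 1097–1109 (2017)
3. Chew, S.H., Karni, E., Safra, Z.: Risk aversion in the theory of expected utility with rank dependent probabilities. J. Econom. Theory 42, 370–381 (1987)
4. Connell, C., Rasmusen, E.B.: Concavifying the quasiconcave. J. Convex Anal. 24 (2017)
5. Crouzeix, J.-P.: Conditions for convexity of quasiconvex functions. Math. Oper. Res. 5 (1980)
6. Crouzeix, J.-P.: On quasiconvex functions which are convexifiable or not. J. Optim. Theory Appl., doi:10.1007/s10957-021-01965-1 (2021)
7. Crouzeix, J.-P., Eberhard, A., Ralph, D.: (Convex) level sets integration. J. Optim. Theory Appl. 171, 865–886 (2016)
8. Debreu, G.: Representation of a preference ordering by a numerical function. In: Decision Processes, 159–165. Wiley (1954)
9. Debreu, G.: Least concave utility functions. J. Math. Econom. 3, 121–129 (1976)
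10. de Finetti, B.: Sulle stratificazioni convesse. Ann. Mat. Pura Appl. 30, 173–183 (1949)
11. De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026)
12. Dubins, L.E., Savage, L.J.: How to Gamble If You Must. McGraw-Hill (1965)
13. Fenchel, W.: Über konvexe Funktionen mit vorgeschriebenen Niveaumannigfaltigkeiten. Math. Z. 63, 496–506 (1956)
14. Fleurbaey, M., Maniquet, F.: A Theory of Fairness and Social Welfare. Cambridge University Press (2011)
15. Grant, S., Kajii, A., Polak, B.: Many good risks: an interpretation of multivariate risk and risk aversion without the independence axiom. J. Econom. Theory 56, 338–351 (1992)
16. Hammond, P.J.: Equity, Arrow's conditions, and Rawls' difference principle. Econometrica 44, 793–804 (1976)
17. Kannai, Y.: Approximation of convex preferences. J. Math. Econom. 1, 101–106 (1974)
18. Kannai, Y.: Concavifiability and constructions of concave utility functions. J. Math. Econom. 4, 1–56 (1977)
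19. Kihlstrom, R.E., Mirman, L.J.: Constant, increasing and decreasing risk aversion with many commodities. Rev. Econom. Stud. 48, 271–280 (1981)
20. Machina, M.J.: "Expected utility" analysis without the independence axiom. Econometrica 50, 277–323 (1982)
21. Mas-Colell, A.: The recoverability of consumers' preferences from market demand behavior. Econometrica 45, 1409–1430 (1977)
22. Pedramfar, M., Khanna, R., Quinn, C.J., Aggarwal, V.: Tilted convexity and an exact offline-online separation. arXiv:2611.03472 (2026)
23. Rothschild, M., Stiglitz, J.E.: Increasing risk: I. A definition. J. Econom. Theory 2, 225–243 (1970)
24. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. 36, 423–439 (1965)
25. Wakker, P.P., Yang, J.: A powerful tool for analyzing concave/convex utility and weighting functions. J. Econom. Theory 181, 143–159 (2019)
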